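# Patient Rational Learning in Imperfect Monitoring Games: Sharp Bounds on Convergence to Conjectural Equilibria

Claude

*Autonomous unpublished manuscript*

JEL: C72, C73, D83

Keywords: rational learning, recurring games, conjectural equilibrium, experimentation, patience.

**Abstract**

Gilli (2002) obtains Heterogeneous Conjectural Equilibria as the long run outcome of steady state learning in finite games, assuming full support priors, observed payoffs and a fixed discount factor. This paper replaces that limit with a bound. The bound holds in every steady state, for every lifetime $T$, every discount factor in $[0,1]$ and all full support priors, whether or not payoffs are observed. For a given game and $\epsilon>0$, the share of agents whose strategy is not $\epsilon$-conjectural is $O((1+w(H))(1+R)/T)$. Here $H$ is the planning horizon, $w$ is the worst case Bayesian regret of the stage game, and $R$ is the resolvability of the prior. In every game, once a dominated strategy and a dummy player are added, suitable priors attain this order, provided $w(H)$ exceeds a constant and $R$ is allowed to be at least a multiple of $\log T$. With observed payoffs, convergence holds at all relative speeds of patience and lifetime if the prior densities are at least $\exp(-o(1/x))$ at distance $x$ from the boundary. This threshold is exact. In a three player game, any positive multiple of $1/x$ in the exponent permits a fixed prior under which a strictly dominated strategy keeps a positive share.

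> "To spend too much time in studies is sloth"
>
> Francis Bacon, "Of Studies".

## 1 Introduction

### 1.1 Background

How long must rational agents live before their society resembles an equilibrium? Does the answer change when they care more about the future? Can they experiment too much?

The main theorem of Gilli [12, theorem 2] concerns populations of Bayesian agents who are randomly matched to play a finite game with private signals. If priors have full support, the strategies that survive in the long run are those of a Heterogeneous Conjectural Equilibrium (HCE). Each of them is a best reply to a belief that agrees with the signals it generates.

That theorem has three limitations:

- the discount factor stays fixed while the lifetime goes to infinity, and no rate is given;
- signals must reveal payoffs;
- the conclusion holds with prior probability one, whereas the distribution actually faced by the agents is endogenous and moves with the lifetime.

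This paper removes the three limitations and determines how much patience the conclusion can bear.

### 1.2 Outline

Three quantities matter. The **planning horizon** $H$ is the smaller of the lifetime $T$ and $1/(1-\delta)$. The **regret function** $w(n)$ is the largest loss that ignorance can cause an optimizing Bayesian over $n$ periods. The **resolvability** $R$ measures how little weight the prior gives to hypotheses that explain $T$ observations about as well as the truth does. For finite games and full support priors, the results are the following.

1. In every steady state, the share of agents who violate the equilibrium conditions by more than a given $\epsilon$ is at most a constant times $(1+w(H))(1+R)/T$ (theorem 1).
2. Limits of steady states are therefore HCE whenever this ratio vanishes (theorem 2). This covers a fixed discount factor with arbitrary signals. It also covers *every* sequence of discount factors when payoffs are observed and densities are at least $\exp(-o(1/x))$ at distance $x$ from the boundary.
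3. Any game can be enlarged, without changing $w$, so that the bound is attained up to a constant (theorem 3). The prior used depends on $T$ and $\delta$. The result requires $w(H)$ above a constant and a bound on $R$ of at least logarithmic order.
4. The threshold in point 2 is exact for fixed priors with continuous densities, even when terminal nodes are observed. Moreover, along any sequence with $T\to\infty$ and $\delta\to1$, some fixed full support prior makes almost a whole population play a strictly dominated strategy (theorem 4). Both facts are proved in a single three player game.

### 1.3 Related literature

The steady state model is due to Fudenberg and Levine [10]. With observed terminal nodes, they obtain self-confirming equilibria for a fixed discount factor, and Nash equilibria when lifetimes grow sufficiently faster than patience. Battigalli et al. [4] study general feedback for one agent with a fixed discount factor. Clark et al. [5] allow coarse feedback in games and let lifetimes grow first.

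The closest work is Fudenberg and He [8]. They prove convergence to Nash equilibrium as patience and lifetime grow at any relative speed, and in [9] they study which equilibria are selected. The theorem of [8] requires that the path of play be observed, and that priors be within constant factors of a product of Dirichlet distributions, or of a finite mixture of such products. Under those hypotheses their equilibrium conclusion is stronger than mine. Theorem 1 instead applies to all signal functions, all full support priors and all discount factors, and it gives a rate.

The counterexample for games in [8] has agents who experiment too little to reach a Nash equilibrium. In theorem 4 they experiment so much that even conjectural equilibrium fails. Patience is known to be able to prevent convergence under misspecification (Fudenberg et al. [11]), but here the truth always lies in the support of the prior.

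Several tools are borrowed. That experimentation fades because the value of information is bounded goes back to Easley and Kiefer [7] and Aghion et al. [1]. Rosenberg et al. [15] bound its total expected cost under the agent's own prior, and the first step of lemma 1 is a version of their bound. The second step is Khasminskii's moment argument [14]. Resolvability comes from Barron [2] and Zhang [17], and lemma 3 is a form of the Donsker–Varadhan inequality. The uniform use of full support follows Diaconis and Freedman [6]. The function $w$ is a Bayesian counterpart of minimax regret in partial monitoring (Bartók et al. [3]). The lower bounds use interchange and stopping arguments of the kind familiar from Gittins [13].

Section 2 gives an example and section 3 the model. Section 4 states the convergence results, and sections 5 and 6 show that they are sharp. Section 7 concludes. Proofs are in the appendices.

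## 2 An Example

There are three populations. Player 2 chooses $\xi\in\{+1,-1\}$, and player 3 either speaks or is silent. These two receive no information, and their payoffs depend only on their own choices. Player 2 prefers $+1$ and player 3 prefers silence.

Player 1 can bet on a sign $s$, in which case she earns $s\xi$ and observes nothing. Alternatively she can *ask*. She then earns $-2$, and she observes $\xi$ only if player 3 speaks. Asking is strictly dominated, so it is not used in any HCE.

Let player 1 live $T$ periods without discounting, with independent uniform priors on the two opponents' mixed strategies. After $t$ unanswered questions she expects an answer with probability $1/(t+2)$. A bet is worth $0$ before any answer and $1/3$ after one answer. Consider the two kinds of plans that do not ask at age $t$.

- A plan that bets for $\tau\ge1$ periods and then asks gains $\tau/(3(t+2))$ if the question is moved before the bets.
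- A plan that never asks again earns $0$, while asking once more earns $-2+(T-t-1)/(3(t+2))$.

Player 3 never speaks, so player 1 asks at every age $t<(T-13)/7$. However long lives are, a share of at least $1/7-2/T$ of the population plays a strictly dominated strategy.

Silence lowers the agent's hope of an answer, but it does nothing to settle her decision problem. The rest of the paper measures how long such a state can last.

## 3 The Model

### 3.1 The Stage Game

An **Imperfect Monitoring Game** (IMG) $G=(N,S_i,u_i,\eta_i)$ has finitely many players and strategies, payoffs $u_i:S\to\mathbf R$, and signal functions $\eta_i:S\to M_i$ with $M_i$ finite. Put $\Lambda_i=\Delta(S_i)$, $\Lambda=\times_i\Lambda_i$ and $\Lambda_{-i}=\times_{j\ne i}\Lambda_j$.

For $s\in S_i$ and $\theta\in\Lambda_{-i}$, let $u_i(s,\theta)$ be the expected payoff and $\rho_i(s,\theta)\in\Delta(M_i)$ the distribution of the signal. For a belief $\nu\in\Delta(\Lambda_{-i})$, put $u_i(s,\nu)=\int u_i(s,\theta)\,\nu(d\theta)$. The norm $\|\cdot\|$ is the maximum norm.

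Player $i$ **observes her payoffs** if $u_i$ is a function of her own strategy and her signal. This is assumption 2 of [12]. I impose it only where stated.

**Definition 1** *A strategy $s\in S_i$ is* **$\epsilon$-conjectural** *at $\lambda_{-i}$ if some $\nu\in\Delta(\Lambda_{-i})$ satisfies*

$$u_i(s,\nu)\ge\max_{s'}u_i(s',\nu)-\epsilon,\qquad \nu\{\theta:\|\rho_i(s,\theta)-\rho_i(s,\lambda_{-i})\|>\epsilon\}\le\epsilon .$$

*A profile $\lambda\in\Lambda$ is a* **Heterogeneous Conjectural Equilibrium** *if, for all $i$, each strategy in the support of $\lambda_i$ is $0$-conjectural at $\lambda_{-i}$.*

The equilibrium notion is that of [12, definition 3].

### 3.2 The Recurring Game

Each role is filled by a unit mass of agents, evenly spread over the ages $0,\dots,T-1$ and randomly matched in every period. An agent remembers her own strategies and signals. A **superstrategy** $f$ maps these histories into $S_i$, and $s^t$ denotes the strategy used at age $t$.

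**Assumption 1** *An agent of population $i$ believes that her opponents' strategies are drawn independently over time from a fixed unknown $\theta\in\Lambda_{-i}$. Her prior $\mu_i$ on $\theta$ has full support. Her superstrategy is* **optimal***: after every history it maximizes her expected payoff over the rest of her life, with discount factor $\delta\in[0,1]$.*

This assumption is maintained throughout. Full support makes the posterior well defined after every feasible history. Write $\mathbf P^f_\theta$ for the law of the history under $f$ and $\theta$. Write $\mathbf P^f_\nu$ for the joint law of $\theta\sim\nu$ and the history. The corresponding expectations are $E^f_\theta$ and $E^f_\nu$.

**Definition 2** *A profile $\lambda\in\Lambda$ is a* **steady state** *for $(T,\delta)$ if for each $i$ there is a distribution $\phi_i$ over optimal superstrategies such that*

$$\lambda_i(s)=\sum_f\phi_i(f)\,\frac1T\sum_{t=0}^{T-1}\mathbf P^f_{\lambda_{-i}}(s^t=s)\qquad\forall s\in S_i. \tag{1}$$

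For fixed $\phi$ the right side is continuous in $\lambda$, so steady states exist by Brouwer's theorem.

### 3.3 Horizon, Regret and Resolvability

The **planning horizon** is $H:=\min\{T,\lfloor1/(1-\delta)\rfloor\}$, with $H=T$ if $\delta=1$. Note that $\delta\ge1-1/H$.

Let $\ell_i(s,\theta):=\max_{s'}u_i(s',\theta)-u_i(s,\theta)$. The **regret function** of player $i$ depends only on the stage game:

$$w_i(n):=\sup_{\nu\in\Delta(\Lambda_{-i})}\ \min_f\ E^f_\nu\sum_{t=0}^{n-1}\ell_i(s^t,\theta).$$

Let $K_i(\lambda_{-i},\theta):=\max_s KL(\rho_i(s,\lambda_{-i})\,\|\,\rho_i(s,\theta))$, where $KL$ is the Kullback–Leibler divergence. The **resolvability** of the prior is

$$R_i(T,\lambda_{-i}):=-\log\int e^{-TK_i(\lambda_{-i},\theta)}\mu_i(d\theta),\qquad R_i(T):=\sup_{\lambda_{-i}}R_i(T,\lambda_{-i}).$$

If $\mu_i$ has a density $g$ with respect to the uniform probability on $\Lambda_{-i}$, define

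$$\chi(x):=\sup\{-\log g(\theta):\theta_j(s_j)\ge x\ \text{ for all } j\ne i,\ s_j\in S_j\}.$$

The **boundary index** of the prior is $\limsup_{x\downarrow0}x\chi(x)$. The prior has a **polynomial lower bound** if $\chi(x)=O(\log(1/x))$, and in that case its index is zero. Any density bounded below by a positive multiple of a product of Dirichlet densities has a polynomial lower bound.

**Proposition 1** *Let $v=\max u_i-\min u_i$ and $D=\sum_{j\ne i}|S_j|$.*

1. *The function $w_i$ is nondecreasing and subadditive, and $w_i(n)\le vn$. If $i$ observes her payoffs, then $w_i(n)\le v\sqrt{n|S_i|\log|S_i|/2}$.*
2. *$R_i(T)=o(T)$.*
3. *If $\mu_i$ has a density, then for $0<x\le1/(4D)$*
$$R_i(T)\le4DTx+D\log(1/x)+\chi(x). \tag{2}$$
*Hence $R_i(T)=o(\sqrt T)$ if the boundary index is zero, and $R_i(T)=O(\log T)$ under a polynomial lower bound.*

PROOF: see appendix A. ♡

## 4 Convergence to Conjectural Equilibria with Patient Players

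**Theorem 1** *Consider any IMG, any full support priors, any $T\ge1$ and any $\delta\in[0,1]$. Let $\lambda$ be a steady state, fix $i\in N$ and $\epsilon\in(0,1]$, and put $R=R_i(T,\lambda_{-i})$. The strategies that are not $\epsilon$-conjectural at $\lambda_{-i}$ have total $\lambda_i$-probability at most*

$$\frac{4\,w_i(H)\,(1+R)}{\epsilon\,T}+\frac{4|S_i|}{\epsilon^2\,T}\left(R+|M_i|+\log\frac{15|M_i|}{\epsilon^3}\right). \tag{3}$$

PROOF: see appendix A. ♡

The first term counts the agents who are experimenting. The second counts those whose beliefs have not yet adjusted to the signals. Under the agent's own prior, her lifetime spending on experiments has an exponential tail with scale $w_i(H)$, however long she lives. Passing from the prior to the actual steady state multiplies this scale by $1+R$.

**Theorem 2** *Fix an IMG and full support priors. Let $\lambda^n$ be a steady state for $(T_n,\delta_n)$, with $T_n\to\infty$ and planning horizons $H_n$. If*

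$$w_i(H_n)\,(1+R_i(T_n))/T_n\to0\qquad\forall i\in N, \tag{4}$$

*then every limit point of $\{\lambda^n\}$ is an HCE. Condition (4) holds in each of the following cases:*

1. *$\limsup\delta_n<1$;*
2. *all players observe their payoffs and all priors have boundary index zero, with $\delta_n\in[0,1]$ arbitrary;*
3. *all priors have a polynomial lower bound and $H_n\log T_n/T_n\to0$.*

PROOF: see appendix A. ♡

**Remarks:**

1. Case 1 is the steady state conclusion of [12], without observed payoffs. Appendix A also recovers the almost sure statement for an infinitely lived agent, and extends (3) to geometric lifetimes.
2. Case 2 requires no upper bound on the densities, no continuity and no independence.
3. The example of section 2 has uniform priors for player 1. It shows that observed payoffs cannot be dropped from case 2, and that $H_n=T_n$ cannot be allowed in case 3.

## 5 The Construction of Priors that Attain the Bound

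Take any IMG $G$ and a player $i$ whose payoffs are normalized to lie in $[0,1]$. Define the **enlarged game** $G^+$ as follows.

- There is a new player, the *adviser*, with strategy set $S_i\cup\{\emptyset\}$. Her signal is constant. She earns $1$ from $\emptyset$ (silence) and $0$ otherwise.
- Player $i$ has a new strategy $a$ (ask). It pays $-1$, and its signal is the adviser's strategy.
- When $i$ uses an old strategy, the old players have the payoffs and signals of $G$. When she asks, the other old players earn $0$ and are told only that she asked.

The function $w_i$ is the same in both games. It does not rise, because $i$ can ignore $a$. It does not fall, because under beliefs that are certain of silence, $a$ is uninformative and dominated. Observed payoffs are also preserved. Finally, $a$ is never $\epsilon$-conjectural for $\epsilon<1$.

**Theorem 3** *For every $G$ and $i$ as above there is a constant $C$, depending only on the numbers of strategies, with the following property. Suppose $(T,\delta)$ satisfies $w_i(H)\ge60$, and let $L\ge C\log T$. Then player $i$ has a full support prior in $G^+$, with $R_i(T)\le L$, such that in every steady state*

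$$\lambda_i(a)\ge\min\left\{\frac12,\ \frac{w_i(H)\,L}{240\,T}\right\}.$$

PROOF: see appendix B. ♡

**Remarks:**

1. Combine this with theorem 1 for $\epsilon=1/2$. In the stated range, the largest steady state share of $a$ over priors with $R_i(T)\le L$ has exact order $\min\{1,w_i(H)L/T\}$.
2. Nothing is assumed about the signals of $G$. The regret function is thus the right measure of the effect of patience, whatever its rate of growth.

## 6 Failure of Convergence with a Fixed Prior

The prior of theorem 3 changes with $T$, and in section 2 payoffs were hidden. Neither feature is needed for convergence to fail. Consider the following extensive form game $\Gamma$, in which everybody observes the terminal node.

Player 1 either bets on $s\in\{+1,-1\}$ or asks ($a$).

- After a bet, player 2 chooses $\xi\in\{+1,-1\}$ without seeing $s$, and player 1 earns $s\xi$.
- After $a$, player 3 chooses $\zeta\in\{+1,-1,0\}$, and player 1 earns $-2$.

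Player 3 earns $1$ if she is reached and chooses $0$, and she earns nothing otherwise. The payoffs of player 2 are arbitrary. The strategy $a$ is strictly dominated.

**Theorem 4** *In $\Gamma$, let players 2 and 3 have any full support priors. In both statements below, the prior of player 1 has a continuous density that is positive on the interior of $\Lambda_{-1}$.*

1. *For every $b>0$ there is a prior of player 1 with boundary index at most $b$ such that all steady states $\lambda^T$ for $(T,1)$ satisfy*
$$\liminf_{T\to\infty}\lambda^T_1(a)\ge\frac{b}{b+2^{33}}.$$
2. *For every sequence with $T_n\to\infty$ and $\delta_n\to1$, there is a prior of player 1, independent of $n$, such that all steady states $\lambda^n$ for $(T_n,\delta_n)$ satisfy $\lambda^n_1(a)\to1$.*

PROOF: see appendix C. ♡

By part 1, no positive boundary index can replace zero in case 2 of theorem 2. Part 2 identifies the exact reach of the full support hypothesis of [12].

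**Corollary 1** *Let $T_n\to\infty$. The limit points of steady states for $(T_n,\delta_n)$ are HCE for all IMGs and all full support priors if and only if $\limsup\delta_n<1$. The same is true within the class of games with observed payoffs.*

PROOF: sufficiency is case 1 of theorem 2. For necessity, apply part 2 of theorem 4 to a subsequence along which $\delta_n\to1$. ♡

## 7 Concluding Remarks

Patience is usually seen as a force towards equilibrium, because it makes agents test their conjectures. It also makes them wait for evidence that may never come. In the worst case the length of this wait is the product of a property of the game, $w(H)$, and a property of the prior, $R$. Observed payoffs matter because they reduce the first factor from order at most $H$ to order at most $\sqrt H$.

Three restrictions remain. First, as in [12], society is assumed to be in a steady state. Second, condition (4) is sharp over classes of games and priors, but it need not be necessary in a particular game: under perfect monitoring, for instance, nobody experiments. Third, the prior of theorem 4 correlates the two opponents, and I do not know the corresponding threshold for independent priors.

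## References

[1] Aghion, P., Bolton, P., Harris, C., Jullien, B.: Optimal Learning by Experimentation. Review of Economic Studies **58**, 621-654 (1991).

[2] Barron, A.: Information-Theoretic Characterization of Bayes Performance and the Choice of Priors in Parametric and Nonparametric Problems. In Bayesian Statistics 6. Oxford: Oxford University Press 1999.

[3] Bartók, G., Foster, D., Pál, D., Rakhlin, A., Szepesvári, C.: Partial Monitoring: Classification, Regret Bounds, and Algorithms. Mathematics of Operations Research **39**, 967-997 (2014).

[4] Battigalli, P., Francetich, A., Lanzani, G., Marinacci, M.: Learning and Self-Confirming Long-Run Biases. Journal of Economic Theory **183**, 740-785 (2019).

[5] Clark, D., Fudenberg, D., He, K.: Observability, Dominance, and Induction in Learning Models. arXiv:2201.00776 (2022).

[6] Diaconis, P., Freedman, D.: On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities. Annals of Statistics **18**, 1317-1327 (1990).

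[7] Easley, D., Kiefer, N.: Controlling a Stochastic Process with Unknown Parameters. Econometrica **56**, 1045-1064 (1988).

[8] Fudenberg, D., He, K.: Patient Learning in Endogenous Environments. arXiv:2611.37896 (2026).

[9] Fudenberg, D., He, K.: Off-Path Experimentation and Equilibrium Selection. arXiv:2612.39646 (2026).

[10] Fudenberg, D., Levine, D.: Steady State Learning and Nash Equilibrium. Econometrica **61**, 547-573 (1993).

[11] Fudenberg, D., Romanyuk, G., Strack, P.: Active Learning with a Misspecified Prior. Theoretical Economics **12**, 1155-1189 (2017).

[12] Gilli, M.: Rational Learning in Imperfect Monitoring Games. Working Paper 46, Department of Economics, University of Milan-Bicocca (2002).

[13] Gittins, J.: Bandit Processes and Dynamic Allocation Indices. Journal of the Royal Statistical Society B **41**, 148-177 (1979).

[14] Khasminskii, R.: On Positive Solutions of the Equation $\mathfrak Au+Vu=0$. Theory of Probability and its Applications **4**, 309-318 (1959).

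[15] Rosenberg, D., Solan, E., Vieille, N.: On the Optimal Amount of Experimentation in Sequential Decision Problems. Statistics and Probability Letters **80**, 381-385 (2010).

[16] Russo, D., Van Roy, B.: An Information-Theoretic Analysis of Thompson Sampling. Journal of Machine Learning Research **17**(68), 1-30 (2016).

[17] Zhang, T.: From $\varepsilon$-Entropy to KL-Entropy: Analysis of Minimum Information Complexity Density Estimation. Annals of Statistics **34**, 2180-2210 (2006).

## A Convergence to Conjectural Equilibria

Fix a player and omit her index where no confusion arises. Signals are generated by **stacks**. Given $\theta$, each strategy $s$ has its own independent i.i.d. sequence with law $\rho(s,\theta)$, and the $n$-th use of $s$ reveals the $n$-th term.

PROOF OF PROPOSITION 1: *Part 1.* Monotonicity and $w(n)\le vn$ follow from $0\le\ell\le v$. For subadditivity, follow an optimal $n$-period plan, and then an optimal $n'$-period plan for the resulting posterior.

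Russo and Van Roy [16, propositions 1 and 3] prove the following. Suppose there are $k$ actions, outcomes are i.i.d. given the unknown parameter, and rewards are known functions of the observed outcomes with range at most one. Then under any prior, Thompson sampling has $n$-period Bayesian regret at most $\sqrt{nk\log k/2}$. After rescaling, this applies when payoffs are observed. A randomized plan is a mixture of pure ones, so some pure plan does at least as well.

*Parts 2 and 3.* For $0<x\le1/(4D)$ let

$$B=\{\theta:\ \theta_j(s_j)\ge(1-2|S_j|x)\lambda_j(s_j)+x\quad\forall j\ne i,\ \forall s_j\}.$$

On $B$ every signal has at least $\prod_j(1-2|S_j|x)\ge e^{-4Dx}$ times its probability under $\lambda_{-i}$. Hence $K\le4Dx$ on $B$, and

$$R(T,\lambda_{-i})\le4DTx-\log\mu(B).$$

The set $B$ contains the ball in $\Lambda_{-i}$ of radius $x$ around the point with coordinates $(1-2|S_j|x)\lambda_j(s_j)+2x$. Fix a finite cover of $\Lambda_{-i}$ by open balls of radius $x/2$. Then $B$ contains one of them, so by full support $\mu(B)$ is bounded away from zero uniformly in $\lambda_{-i}$. Thus $\limsup R(T)/T\le4Dx$ for all small $x$, which proves part 2.

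The $j$-th factor of $B$ is a copy of $\Lambda_j$ scaled by $|S_j|x$. So $B$ has uniform probability at least $x^D$, and all coordinates on $B$ are at least $x$. This proves (2).

If the boundary index is zero, the choice $x=c/\sqrt T$ gives $\limsup R(T)/\sqrt T\le4Dc$ for every $c>0$. Under a polynomial lower bound, take $x=1/(4DT)$. ♡

Now fix an optimal $f$ and omit it from the notation. Let $\mathcal F_t$ be the information at the start of age $t$, and let $\mu^t$ be the posterior. The cost of experimentation is

$$e_t:=\max_su(s,\mu^t)-u(s^t,\mu^t)\ge0,\qquad X:=\sum_{t<T}e_t .$$

Note that $e_t$ is $\mathcal F_t$-measurable.

**Lemma 1** *If $w(H)=0$, then $X=0$ on every feasible history generated by $f$. Otherwise $E_\mu\exp(X/(4w(H)))\le2$.*

PROOF: let $W_h(\nu)$ be the minimal expected value of $\sum_{k<h}\delta^k\ell(s^k,\theta)$ under the belief $\nu$. Maximizing payoffs is the same as minimizing this regret. Clearly $0=W_0\le W_1\le\cdots$.

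First, $W_h\le2w(H)$ for all $h\le T$. This is immediate if $H=T$. Otherwise $\delta<H/(H+1)$, so $\delta^H\le1/2$. Split time into blocks of length $H$, and in each block use an optimal undiscounted plan for the current posterior. This gives $W_h\le\sum_{j\ge0}\delta^{jH}w(H)\le2w(H)$.

With $h=T-t$, optimality gives

$$W_h(\mu^t)=\ell(s^t,\mu^t)+\delta E_\mu[W_{h-1}(\mu^{t+1})\mid\mathcal F_t],$$

where $\ell(s,\nu)=\int\ell(s,\theta)\nu(d\theta)$. The agent could instead play a myopic best reply and disregard its signal. Therefore

$$W_h(\mu^t)\le\min_s\ell(s,\mu^t)+\delta W_{h-1}(\mu^t)\le\min_s\ell(s,\mu^t)+\delta W_h(\mu^t).$$

Comparing the two displays,

$$e_t\le\delta\big(W_{T-t}(\mu^t)-E_\mu[W_{T-t-1}(\mu^{t+1})\mid\mathcal F_t]\big).$$

The right side telescopes in conditional expectation, so

$$E_\mu\Big[\sum_{k\ge t}e_k\,\Big|\,\mathcal F_t\Big]\le2w(H)\qquad\forall t. \tag{5}$$

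This settles the case $w(H)=0$. In general,

$$X^k\le k!\sum_{t_1\le\dots\le t_k}e_{t_1}\cdots e_{t_k}.$$

Apply (5) to the sum over $t_k$, then to the sum over $t_{k-1}$, and so on. The result is $E_\mu X^k\le k!\,(2w(H))^k$. Summing the exponential series gives $\sum_k2^{-k}=2$. ♡

Let $\hat\rho_{s,n}$ be the empirical distribution of the first $n$ terms of the stack of $s$. Suppose that at age $t$ the agent uses $s$, having used it $n$ times before. Call this age **unsettled** if $n=0$ or

$$\mu^t\{\theta:\|\rho(s,\theta)-\hat\rho_{s,n}\|>\epsilon/2\}>\epsilon .$$

Let $Y_s$ be the number of unsettled ages at which $s$ is used.

**Lemma 2** $E_\mu\exp(\epsilon^2Y_s/4)\le15|M|/\epsilon^3$.

PROOF: for $n\ge1$ let $F_n=\{\|\rho(s,\theta)-\hat\rho_{s,n}\|>\epsilon/2\}$. By Hoeffding's inequality,

$$\mathbf P_\theta(F_n)\le2|M|e^{-n\epsilon^2/2}\qquad\forall\theta. \tag{6}$$

Let $U_n$ be the event that the $(n+1)$-th use of $s$ occurs, and does so at an unsettled age. For $n\ge1$ this event is a disjoint union of histories, and given each of them $F_n$ has probability above $\epsilon$. Hence

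$$\mathbf P_\mu(U_n)\le(2|M|/\epsilon)e^{-n\epsilon^2/2}.$$

The same bound holds trivially for $n=0$.

If $Y_s=k\ge1$, then $U_n$ occurs for some $n\ge k-1$. With $\alpha=\epsilon^2/4$ it follows that

$$E_\mu e^{\alpha Y_s}\le1+\sum_{n\ge0}e^{\alpha(n+1)}\mathbf P_\mu(U_n)\le1+\frac{2|M|}{\epsilon}\,\frac{e^{2\alpha}}{e^\alpha-1}\le1+\frac{8\sqrt e\,|M|}{\epsilon^3}\le\frac{15|M|}{\epsilon^3}.\quad♡$$

**Lemma 3** *For every $\lambda_{-i}$ and every real function $Z$ of the $T$-period history,*

$$E_{\lambda_{-i}}Z\le R(T,\lambda_{-i})+\log E_\mu e^Z .$$

PROOF: the chain rule gives $KL(\mathbf P_{\lambda_{-i}}\|\mathbf P_\theta)\le TK(\lambda_{-i},\theta)$. When $K$ is finite, Jensen's inequality yields

$$E_\theta e^Z\ge E_{\lambda_{-i}}\Big[e^Z\,\frac{\mathbf P_\theta}{\mathbf P_{\lambda_{-i}}}\Big]\ge\exp\big(E_{\lambda_{-i}}Z-TK(\lambda_{-i},\theta)\big).$$

When $K$ is infinite, the inequality between the outer terms is trivial. Integrate with respect to $\mu$ and take logarithms. ♡

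PROOF OF THEOREM 1: suppose that at age $t$ the agent uses $s$ after $n$ earlier uses. The belief $\mu^t$ shows that $s$ is $\epsilon$-conjectural at $\lambda_{-i}$, unless one of the following happens:

1. $e_t>\epsilon$;
2. age $t$ is unsettled;
3. $n\ge1$ and $\|\hat\rho_{s,n}-\rho(s,\lambda_{-i})\|>\epsilon/2$.

Take expectations under $\mathbf P_{\lambda_{-i}}$. By lemmas 1 and 3, the expected number of ages of the first kind is at most

$$E_{\lambda_{-i}}X/\epsilon\le4w(H)(R+\log2)/\epsilon.$$

By lemmas 2 and 3, the second kind contributes at most $4\epsilon^{-2}(R+\log(15|M|/\epsilon^3))$ for each $s$. By (6), the third contributes at most $\sum_{n\ge1}2|M|e^{-n\epsilon^2/2}\le4|M|/\epsilon^2$ for each $s$.

These bounds hold for every optimal $f$. Add them, divide by $T$ and use (1). ♡

PROOF OF THEOREM 2: pass to a subsequence with $\lambda^n\to\lambda$, and let $\lambda_i(s)>0$. By (4) and part 2 of proposition 1, the bound (3) tends to zero for each $\epsilon$. So $s$ is $\epsilon$-conjectural at $\lambda^n_{-i}$ for all large $n$.

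Choose $n_k\to\infty$ and beliefs $\nu_k$ that satisfy definition 1 at $\lambda^{n_k}_{-i}$ with $\epsilon=1/k$. Then

$$\int\|\rho(s,\theta)-\rho(s,\lambda^{n_k}_{-i})\|\,\nu_k(d\theta)\le2/k .$$

Let $\nu$ be a weak limit point of $\{\nu_k\}$. By continuity, $s$ is a best reply to $\nu$ and $\int\|\rho(s,\theta)-\rho(s,\lambda_{-i})\|\,\nu(d\theta)=0$. Thus $\lambda$ is an HCE.

By proposition 1, the product $w_i(H_n)(1+R_i(T_n))$ is $O(1)\,o(T_n)$ in case 1, $O(\sqrt{T_n})\,o(\sqrt{T_n})$ in case 2, and $O(H_n\log T_n)$ in case 3. ♡

**Remarks:** consider an agent who plans over an infinite future with $\delta<1$, and put $H=\lfloor1/(1-\delta)\rfloor$. Lemmas 1 and 2 hold with the same proofs, using $W_\infty$ in place of $W_h$. This has two consequences.

1. With $\mathbf P_\mu$-probability one, $e_t\to0$, each $Y_s$ is finite for every rational $\epsilon$, and $\hat\rho_{s,n}\to\rho(s,\theta)$. By the compactness argument above, every strategy used infinitely often is $0$-conjectural at $\theta$. This is the almost sure form of the result in [12], again without observed payoffs.
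2. Suppose lifetimes are geometric with mean $T$, and $\delta$ includes the survival probability. The proof of theorem 1 bounds the expected number of offending ages among the first $n$ by an increasing affine function of $R(n,\lambda_{-i})$. By Hölder's inequality, $R(n,\lambda_{-i})$ is concave in $n$. Averaging over the lifetime and dividing by $T$ gives (3) again.

## B Priors that Attain the Bound

Appendices B and C share the following notation. An agent has $h$ periods left, numbered $0,\dots,h-1$. Put $d_k=\delta^k$ for $k<h$ and $d_h=0$. Consider a continuation plan $f$ that does not ask at date $0$. Let $\tau\ge1$ be the date of its first question, with $\tau=h$ if there is none. Let $s^0,\dots,s^{\tau-1}$ be its earlier choices. Both proofs show that moving the first question to date $0$ is a strict improvement.

PROOF OF THEOREM 3: since $w(H)\le H$, we have $T\ge H\ge60$. Put $n=\lceil H/2\rceil$ and $\beta=1-1/n$, so that $\beta\le\delta$.

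*Step 1: a least favorable belief.* In the original game $G$, let

$$V(\nu)=\inf_fE^f_\nu\sum_{k\ge0}\beta^k\ell(s^k,\theta).$$

This is an infimum of weakly continuous functions on a compact set. It is therefore upper semicontinuous and attains its maximum $V^*$ at some $\nu^\circ$. By proposition 1,

$$V^*\ge\beta^{n-1}w(n)\ge w(H)/(2e)\ge w(H)/6\ge10 .$$

Any plan in $G$ can be followed up to a bounded stopping time $\tau$ and then replaced by a nearly optimal plan for the posterior. Hence $V^*\le E_{\nu^\circ}[\sum_{k<\tau}\beta^k\ell(s^k,\theta)+\beta^\tau V^*]$, that is,

$$E_{\nu^\circ}\sum_{k<\tau}\beta^k\ell(s^k,\theta)\ge V^*\,E_{\nu^\circ}(1-\beta^\tau). \tag{7}$$

*Step 2: the prior.* Put $x=5/V^*\le1/2$. Define a belief $\nu^*$ in $G^+$ as follows. The old opponents play $\theta\sim\nu^\circ$. With probability $x$ the adviser names the first best reply to $\theta$ in a fixed order, and otherwise she is silent.

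With $U$ the uniform prior in $G^+$, let

$$\mu=(\nu^*+e^{-L/2}U)/(1+e^{-L/2}).$$

This prior has full support, and $\mu\ge e^{-L/2}U/2$. Applying (2) to $U$, with $D$ computed in $G^+$, gives

$$R(T)\le L/2+\log2+1+D\log(4DT).$$

Choose $C\ge12$ large enough that the right side is at most $L$ whenever $T\ge60$ and $L\ge C\log T$.

*Step 3: the interchange.* Let $n\le h\le T$, and let $f$ not ask at date $0$. Define $f'$ as follows. It asks at date $0$. If the adviser names a strategy, $f'$ plays that strategy from then on. If she is silent, $f'$ follows $f$ with a delay of one period until $f$ calls for a question. It then gives $f$ the silence already observed, and follows $f$ without delay.

Run both plans on the same stacks under $\nu^*$. The event that the first answer is silence has probability $1-x$, and it is independent of $\theta$ and of all other terms of the stacks. Let $Z$ be the discounted regret of $f$ after date $\tau$ when that answer is silence. The expected regret of $f$ is at least

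$$E\Big[\sum_{k<\tau}d_k\ell(s^k,\theta)+d_\tau\ell(a,\theta)+(1-x)Z\Big].$$

A named strategy has zero regret, so the expected regret of $f'$ equals

$$E\Big[\ell(a,\theta)+(1-x)\sum_{k<\tau}d_{k+1}\ell(s^k,\theta)+(1-x)Z\Big].$$

Now $d_{k+1}\le d_k$ and $\ell(a,\theta)\le2$. The advantage of $f'$ over $f$ is thus at least

$$x\,E\sum_{k<\tau}d_k\ell(s^k,\theta)-2E(1-d_\tau).$$

For $k<h$ we have $d_k\ge\beta^k$. By (7), the first term is at least $5E(1-\beta^\tau)$.

Also $1-d_\tau\le(1-\beta^\tau)/(1-\beta^h)$, as is seen by treating $\tau<h$ and $\tau=h$ separately. Since $\beta^h\le1/e$, the advantage under $\nu^*$ is at least

$$(5-3.2)\,E(1-\beta^\tau)\ge1/n\ge1/T .$$

At any parameter whatsoever the advantage is at least $-2T$, because regrets lie in $[0,2]$.

*Step 4: the steady state.* Suppose the agent has asked at her first $t$ ages and met only silence, where $t\le\min\{T-n,\,L/(8x)\}$. Her posterior is proportional to $(1-x)^t\nu^*$ plus a measure of mass at most $e^{-L/2}$. Moreover $(1-x)^t\ge e^{-2xt}\ge e^{-L/4}$.

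Up to normalization, the advantage of $f'$ is at least $e^{-L/4}/T-2Te^{-L/2}$. This is positive because $e^{L/4}\ge T^3$. So every optimal superstrategy asks again.

In a steady state the adviser is always silent. By induction, each agent asks at all the ages just considered. Their number is at least $\min\{T-n+1,\,L/(8x)\}$. Finally, $T-n+1\ge T/2$ and $L/(8x)=LV^*/40\ge Lw(H)/240$. ♡

## C Failure of Convergence with a Fixed Prior

In $\Gamma$ the choice of player 3 does not affect what she learns about the others, and she always gives positive probability to being reached. Hence she always chooses $0$, which I again call silence.

Describe $\theta\in\Lambda_{-1}$ by $p=E_\theta\,\xi$ and $q_\pm=\mathbf P_\theta(\zeta=\pm1)$. Put $r=q_++q_-$ and, for $r>0$, $y=(q_+-q_-)/r$. A belief is **symmetric** if it is invariant under the mirror map $(p,r,y)\mapsto(-p,r,-y)$.

Fix $\kappa=2^{-22}$ and $A=2^{31}$, and define

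$$\Theta(x)=\{\theta:\ x/3\le r\le2x,\quad\kappa r\le|p|\le2\kappa r,\quad y\,\mathrm{sign}(p)\ge1/2\}.$$

On this set answers are rare, but they reveal the sign of $p$ much faster than bets do.

**Lemma 4** *Let $0<x\le1/3$ and $n=\lceil A/x^2\rceil$. Suppose that $h\ge2n$, that $\delta\ge1-1/(2n)$, and that the current belief is symmetric and gives $\Theta(x)$ probability at least $1-x^4/(40A^2)$. Then every optimal plan asks at once.*

PROOF: both bets reveal $\xi$, so let them share one stack $\xi_0,\xi_1,\dots$. Suppose $f$ begins with a bet.

The plan $f'$ asks at date $0$ and observes $\zeta$. For each $k<\tau$ it bets at date $k+1$, if the agent is still alive. The bet is on $\zeta$ when $\zeta\ne0$ and $k<n$, and on $s^k$ otherwise. In either case $f'$ observes $\xi_k$, so it can simulate $f$. When $f$ calls for its first question, $f'$ gives it the answer $\zeta$. After date $\tau$ the two plans coincide.

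Put $\sigma=\min\{\tau,n\}$. Given $\theta$, the answer $\zeta$ is independent of the $\xi$'s. For $k<\sigma$ it changes the $k$-th bet by $r(y-s^k)$ on average. The payoff advantage of $f'$ at $\theta$ is therefore

$$\mathcal D(\theta)=E_\theta\Big[-2(1-d_\tau)-p\sum_{k<\tau}(d_k-d_{k+1})s^k+pr\sum_{k<\sigma}d_{k+1}(y-s^k)\Big].$$

It follows that

$$\mathcal D(\theta)\ge E_\theta\Big[-3(1-d_\tau)+pr\sum_{k<\sigma}d_{k+1}(y-s^k)\Big]\ge-3-2n\ge-5n. \tag{8}$$

The hypotheses on $h$ and $\delta$ imply $1/2\le d_{k+1}\le1$ for $k<n$. They also imply $1-d_\tau\le\sigma/n$.

Now take a point of $\Theta(x)$ and its mirror image, each with probability $1/2$. Let $E$ denote expectation in this two-point model. Put $\omega=\mathrm{sign}(p)$ and $\hat\omega_k=E[\omega\mid\xi_0,\dots,\xi_{k-1}]$. This martingale starts at $0$, and Bayes' rule gives

$$|\hat\omega_{k+1}-\hat\omega_k|=\frac{|p|(1-\hat\omega_k^2)}{1+\hat\omega_k|p|\xi_k}\le2|p| .$$

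Both $s^k$ and the event $\{k<\sigma\}$ are determined by $\xi_0,\dots,\xi_{k-1}$. Hence

$$E\sum_{k<\sigma}\hat\omega_k^2\le\sum_{k<n}E\,\hat\omega_{\min\{k,\sigma\}}^2\le nE\,\hat\omega_\sigma^2\le4np^2E\sigma .$$

On $\Theta(x)$ we have

$$|p|\sqrt n\le4\kappa\sqrt{2A}=1/16,\qquad|p|rn\ge\kappa A/9>32.$$

By the Cauchy–Schwarz inequality,

$$E\sum_{k<\sigma}|\hat\omega_k|\le2|p|\sqrt n\,E\sigma\le E\sigma/8 .$$

Use this and $\omega y\ge1/2$ in the first inequality of (8). The average of $\mathcal D$ over the two points is at least

$$-\frac3nE\sigma+|p|r\Big(\frac14E\sigma-E\sum_{k<\sigma}|\hat\omega_k|\Big)\ge\Big(\frac{|p|r}8-\frac3n\Big)E\sigma\ge\frac1n .$$

Since $n\le2A/x^2$, the complement of $\Theta(x)$ has probability at most $1/(10n^2)$. By symmetry and (8), the expected advantage of $f'$ is at least $0.9/n-5n/(10n^2)>0$. ♡

**Lemma 5** *Let $\psi:(0,\infty)\to(0,\infty)$ be continuous, with $z^2\psi(z)$ nonincreasing. There are a constant $t_0$ and a prior of player 1, with a continuous density positive on the interior, such that for all $(T,\delta)$, all steady states and all integers $1\le m\le H$,*

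$$\lambda_1(a)\ge\frac1T\min\Big\{T-m,\ \psi\big(2\sqrt{A/m}\big)-t_0\Big\}. \tag{9}$$

*If $\psi(z)=b/z^2$, the boundary index of this prior is at most $b$.*

PROOF: the function $\psi$ is strictly decreasing and tends to infinity at $0$. Put $\Psi(z)=\int_z^1\psi$. The hypothesis gives $\Psi(z)\ge\psi(1)(1/z-1)$ for all $z$, and $z\psi(z)\ge\psi(1)/z$ for $z\le1$.

Choose $x_0\le1/3$ so small that $t_0:=\psi(x_0)\ge2$ and

$$2e^{-x\psi(x)/6}\le x^4/(80A^2)\qquad\forall x\le x_0. \tag{10}$$

*Step 1: the prior.* Let $z=-\log(1-r)$ have density proportional to $e^{-\Psi(z)-t_0z}$ on $(0,\infty)$.

Fix a continuous probability density $\pi(v,y)$ on $\mathbf R\times[-1,1]$ such that $\pi(-v,-y)=\pi(v,y)$. Require it to vanish outside $\{1\le|v|\le2,\ y\,\mathrm{sign}(v)\ge1/2\}$. Given $r$, let $(p,y)\in[-1,1]^2$ have density

$$\pi_r(p,y)=\frac{1-\alpha(r)}{\kappa r}\,\pi\Big(\frac p{\kappa r},y\Big)+\frac{\alpha(r)}4,\qquad\alpha(r)=\frac{r^4}{1280A^2}.$$

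In the coordinates $(p,q_+,q_-)$, the density of the prior is proportional to

$$e^{-\Psi(z)}(1-r)^{t_0-1}\,r^{-1}\,\pi_r(p,y).$$

It is positive and continuous for $0<r<1$. Since $\pi_r=O(1/r)$, it tends to zero uniformly as $r\to0$ or $r\to1$. It therefore extends continuously to $\Lambda_{-1}$.

The density is also at least a constant times $e^{-\Psi(z)}(1-r)^{t_0-1}r^3$. When $\psi(z)=b/z^2$ we have $\Psi(z)\le b/z\le b/r$. In that case $\chi(x)\le b/x+O(\log(1/x))$, which proves the claim on the boundary index.

*Step 2: the posterior.* Suppose the agent has asked at her first $t$ ages and met only silence. The likelihood is $(1-r)^t=e^{-tz}$. So the posterior is symmetric, and the law of $(p,y)$ given $r$ is unchanged.

Define $x=x_t\le x_0$ by $\psi(x)=t+t_0$. The posterior log density of $z$ has derivative $\psi(z)-\psi(x)$. This derivative is at most $-\frac59\psi(x)$ for $z\ge3x/2$, and at least $\frac79\psi(x)$ for $z\le3x/4$.

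Compare the density on $\{z>2x\}$ with its value $x/2$ to the left, and the density on $\{z<x/2\}$ with its value $x/4$ to the right. This gives

$$\mu^t(z>2x)\le e^{-5x\psi(x)/18},\qquad\mu^t(z<x/2)\le e^{-7x\psi(x)/36}.$$

By (10), these two events have total probability at most $x^4/(80A^2)$.

If $x/2\le z\le2x$, then $x/3\le r\le2x$. Given such an $r$, the probability of falling outside $\Theta(x)$ is at most $\alpha(r)\le x^4/(80A^2)$. Hence $\mu^t(\Theta(x))\ge1-x^4/(40A^2)$.

*Step 3: the steady state.* Suppose $t\le T-m$ and $t+t_0\le\psi(2\sqrt{A/m})$. Then $x_t\ge2\sqrt{A/m}$, so

$$2\lceil A/x_t^2\rceil\le4A/x_t^2\le m\le\min\{T-t,H\}.$$

Since $\delta\ge1-1/H$, lemma 4 applies and the agent asks at age $t$. Player 3 is always silent, so by induction the agent asks at all these ages. This proves (9). ♡

PROOF OF THEOREM 4: *Part 1.* Apply lemma 5 with $\psi(z)=b/z^2$. Here $H=T$, so we may take $m=\lceil4AT/(4A+b)\rceil$. Since $\psi(2\sqrt{A/m})=bm/(4A)$, both terms of the minimum in (9) are at least $bT/(4A+b)-t_0$. The claim follows because $4A=2^{33}$.

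*Part 2.* Here $H_n\to\infty$. Put $m_n=\lfloor\sqrt{H_n}\rfloor$ and $z_n=2\sqrt{A/m_n}$, so that $z_n\to0$. Define

$$\psi(z)=z^{-2}\Big(1+\sum_n2T_nz_n^2\max\{0,\,2-z/z_n\}\Big).$$

The sum is locally finite on $(0,\infty)$. Thus $\psi$ is continuous, $z^2\psi(z)$ is nonincreasing, and $\psi(z_n)\ge2T_n$. For large $n$, inequality (9) gives

$$\lambda^n_1(a)\ge1-m_n/T_n\ge1-T_n^{-1/2},$$

which tends to one. ♡
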